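# A Short Proof of Derivation Neutrality for Logic Programs

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem on which Payet and Mesnard base their non-termination inference for pure logic programs. The theorem says that argument positions meeting four syntactic conditions in a binary clause are derivation neutral: the lifting lemma still holds when these positions hold arbitrary instances of prescribed terms. We exchange arguments inside an instance of the clause, where only matching is needed, and unify once at the end. The only outside result used is the existence of most general unifiers. We then deduce the looping criteria of the method, and show that the same proof applies to arbitrary definite clauses.

## 1 Introduction

A termination analyzer describes queries whose evaluation is finite. To check that such a description cannot be improved, Payet and Mesnard [7] construct queries which loop. Their method refines the subsumption test. Some argument positions are left out of the comparison between two atoms, provided that they hold instances of prescribed terms. This is sound if the positions are *derivation neutral* (DN), that is, if the lifting lemma holds for the refined comparison. Their main theorem [7, Theorem 3.39] states that four syntactic conditions on a binary clause guarantee this.

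The proof in [7] builds a unifier as a product of four substitutions. Most of the work consists in keeping their variables apart, and then in removing a restriction on the input clause which was introduced for that purpose.

We avoid this work by reasoning on instances of the clause. Three of the four conditions say that the clause splits into variable disjoint pieces, and that each neutral piece matches every term allowed in its position. Disjoint pieces can be instantiated independently. Hence the neutral arguments in the head of a clause instance can be exchanged, and no other part of the instance changes except the neutral arguments of its body. It remains to turn the new instance into a derivation step, which is the classical use of a most general unifier.

This paper contributes:

- A proof of [7, Theorem 3.39], with its original hypotheses and conclusion, from three lemmas of a few lines each. It uses no lemma of [7] and assumes no lifting or propagation lemma.
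- Short proofs of the looping criteria which [7] derives for binary programs.

The statements are due to Payet and Mesnard; what we offer is their proof. Section 2 fixes the notation. Section 3 proves the theorem and Section 4 applies it to loops. Section 5 compares the argument with earlier ones. Appendix A treats arbitrary definite clauses and queries.

## 2 Preliminaries

### 2.1 Logic Programming

Our terminology is that of [1], and terms are finite. An *expression* is a term, an atom, a sequence of atoms or a clause, and $Var(E)$ is the set of variables of $E$. If $F=E\sigma$ for a substitution $\sigma$, then $F$ is an *instance* of $E$ and $E$ is *more general than* $F$. This relation is transitive. If $\sigma$ permutes the variables, then $F$ is a *variant* of $E$. As a permutation is invertible, variants have the same instances.

We use the unification theorem [10, 1] in this form: two atoms which have a unifier have a *most general unifier* (mgu), namely a unifier $\theta$ such that every unifier equals $\theta\delta$ for some $\delta$.

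A *binary clause* has the form $H\leftarrow B$ where $H$ and $B$ are atoms, and a *binary program* is a set of such clauses. We regard the empty query *true* as an atom without arguments which heads no program clause, so facts are binary clauses.

Let $Q$ be an atom, $c$ a binary clause and $H'\leftarrow B'$ a variant of $c$ variable disjoint with $Q$. If $\theta$ is an mgu of $Q$ and $H'$, then
$$Q\overset{\theta}{\underset{c}{\Longrightarrow}}B'\theta$$
is a *step* with *input clause* $H'\leftarrow B'$. A sequence of steps is *standardized apart* if no input clause shares a variable with the initial query or with an earlier mgu or input clause. The atom $Q$ *loops* w.r.t. a binary program $P$ if it starts an infinite, standardized apart sequence of steps with clauses of $P$.

We shall use the following observation twice.

**Lemma 2.1** *(Gluing) Let $E_1,\dots,E_k$ be pairwise variable disjoint expressions, and let $F_i$ be an instance of $E_i$ for each $i$. Then there is one substitution $\mu$ such that $E_i\mu=F_i$ for all $i$.*

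*Proof.* Write $F_i=E_i\sigma_i$. Let $\mu$ agree with $\sigma_i$ on $Var(E_i)$ and fix all other variables. □

### 2.2 Binary Unfoldings

This subsection serves only for the last assertion of Theorem 4.4. Let $P$ be a finite set of definite clauses, with facts written $H\leftarrow true$. Let *id* consist of $true\leftarrow true$ and of the clauses $p(X_1,\dots,X_n)\leftarrow p(X_1,\dots,X_n)$, with $p$ in $P$ and the $X_i$ distinct. The set $bin\_unf(P)$ of *binary unfoldings* [3] is the least set $U$ which contains $(H\leftarrow B)\theta$ whenever:

- $H\leftarrow B_1,\dots,B_m$ is in $P$ and $1\le i\le m$;
- $H_j\leftarrow true$ is a fresh variant of a clause of $U$, for each $j<i$;
- $H_i\leftarrow B$ is a fresh variant of a clause of $U\cup id$, with $B\ne true$ if $i<m$;
- $\theta$ is an mgu of $(B_1,\dots,B_i)$ and $(H_1,\dots,H_i)$.

An atom *left loops* w.r.t. $P$ if it has an infinite SLD-derivation under the leftmost selection rule.

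**Theorem 2.2** *[2] An atom left loops w.r.t. $P$ iff it loops w.r.t. $bin\_unf(P)$.*

## 3 Derivation Neutrality Using Clause Instances

We first recall the notions of [7]. Then we prove one lemma about steps and one about neutral arguments, and combine them.

### 3.1 Filters

**Definition 3.1** *(Filter) A* filter *$\Delta$ distinguishes some argument positions of each relation symbol, and attaches a condition on terms to each of them. An atom* satisfies *$\Delta$ if each of its distinguished arguments meets the attached condition.*

In [7] the conditions must be invariant under renaming. We shall not need this.

The *projection* $\overline A$ of an atom $A=p(\dots)$ is obtained by deleting its distinguished arguments and replacing $p$ by a new symbol $\overline p$. Projection commutes with substitution:
$$\overline{A\sigma}=\overline A\sigma .$$
In particular, it preserves the relation "more general than". As in [8], we use projections to state [7, Definition 3.14].

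**Definition 3.2** *($\Delta$-More General) An atom $A'$ is* $\Delta$-more general than *an atom $A$ if $A'$ satisfies $\Delta$ and $\overline{A'}$ is more general than $\overline A$.*

**Definition 3.3** *(Derivation Neutral) A filter $\Delta$ is* DN *for a binary clause $c$ if the following holds. Given a step $Q\underset{c}{\Longrightarrow}Q_1$, an atom $Q'$ which is $\Delta$-more general than $Q$, and a variant $c'$ of $c$ variable disjoint with $Q'$, there is a step $Q'\underset{c}{\Longrightarrow}Q_1'$ with input clause $c'$ such that $Q_1'$ is $\Delta$-more general than $Q_1$.*

The theorem concerns filters whose conditions have the form "is an instance of $u$".

**Definition 3.4** *(Positions with Associated Terms) A* set of positions with associated terms *$\tau^+$ gives, for each relation symbol $p$, a partial function $\tau^+(p)$ from the argument positions of $p$ to terms. The filter $\Delta[\tau^+]$ distinguishes the positions $i\in Dom(\tau^+(p))$, with the condition "is an instance of $\tau^+(p)(i)$".*

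Every instance of an atom which satisfies $\Delta[\tau^+]$ also satisfies $\Delta[\tau^+]$.

**Definition 3.5** *(Syntactic Conditions) We call $\tau^+$* DN *for the clause $p(s_1,\dots,s_n)\leftarrow q(t_1,\dots,t_m)$ if:*

- **(DN1)** *$Var(s_i)\cap Var(s_j)=\varnothing$ whenever $i\in Dom(\tau^+(p))$ and $j\ne i$;*
- **(DN2)** *$s_i$ is more general than $\tau^+(p)(i)$ whenever $i\in Dom(\tau^+(p))$;*
- **(DN3)** *$t_j$ is an instance of $\tau^+(q)(j)$ whenever $j\in Dom(\tau^+(q))$;*
- **(DN4)** *$Var(s_i)\cap Var(t_j)=\varnothing$ whenever $i\in Dom(\tau^+(p))$ and $j\notin Dom(\tau^+(q))$.*

In both senses, being DN for a program means being DN for each of its clauses.

**Example 3.6** *Let $c$ be the clause $p(s(X),f(Y))\leftarrow p(X,f(g(X,Y)))$. Let $\tau^+$ associate $f(Z)$ with the second position of $p$. Then $\tau^+$ is DN for $c$. The distinguished head argument $f(Y)$ shares no variable with the projected clause $\overline p(s(X))\leftarrow\overline p(X)$.* □

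### 3.2 Steps and Instances

The first lemma is the classical core of lifting. It involves no filter, and it is the only place where we unify.

**Lemma 3.7** *(Steps and Instances) Let $c$ be a binary clause and $Q$ an atom.*

1. *If $Q\overset{\theta}{\underset{c}{\Longrightarrow}}Q_1$, then $Q\theta\leftarrow Q_1$ is an instance of $c$.*
2. *Let $Q\sigma\leftarrow R$ be an instance of $c$, and let $c'$ be a variant of $c$ variable disjoint with $Q$. Then there is a step $Q\underset{c}{\Longrightarrow}Q_1$ with input clause $c'$ such that $Q_1$ is more general than $R$.*

*Proof.* 1. The clause $Q\theta\leftarrow Q_1$ is the input clause instantiated by $\theta$.

2. Write $c'=H'\leftarrow B'$. As $Q\sigma\leftarrow R$ is also an instance of $c'$, Lemma 2.1 applied to $Q$ and $c'$ gives $\mu$ with $Q\mu=Q\sigma=H'\mu$ and $B'\mu=R$. So $Q$ and $H'$ have an mgu $\theta$, and $\mu=\theta\delta$ for some $\delta$. The resulting step ends in $Q_1:=B'\theta$, and $Q_1\delta=R$. □

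### 3.3 Exchanging Neutral Arguments

The second lemma involves no step.

**Lemma 3.8** *(Exchange) Let $\tau^+$ be DN for a binary clause $c$, and let $A\leftarrow R$ be an instance of $c$. If $A'$ satisfies $\Delta[\tau^+]$ and $\overline{A'}=\overline A$, then $c$ has an instance $A'\leftarrow R'$ with $\overline{R'}=\overline R$.*

*Proof.* Write $c=H\leftarrow B$, $H=p(s_1,\dots,s_n)$, $A'=p(a_1,\dots,a_n)$ and $D=Dom(\tau^+(p))$. By (DN1) and (DN4), the terms $s_i$ for $i\in D$ and the clause $\overline H\leftarrow\overline B$ are pairwise variable disjoint. For $i\in D$, the term $a_i$ is an instance of $\tau^+(p)(i)$, hence of $s_i$ by (DN2). Also $\overline{A'}\leftarrow\overline R$, which equals $\overline A\leftarrow\overline R$, is an instance of $\overline H\leftarrow\overline B$. So Lemma 2.1 gives $\mu$ with
$$s_i\mu=a_i\ \ (i\in D),\qquad \overline H\mu=\overline{A'},\qquad \overline B\mu=\overline R .$$
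Thus $H\mu=A'$, and we take $R':=B\mu$. □

### 3.4 The Syntactic Conditions Give DN Filters

**Theorem 3.9** *([7, Theorem 3.39]) If $\tau^+$ is DN for a binary program $P$, then $\Delta[\tau^+]$ is DN for $P$.*

*Proof.* Put $\Delta=\Delta[\tau^+]$ and let $c\in P$. Take $Q\overset{\theta}{\underset{c}{\Longrightarrow}}Q_1$, $Q'$ and $c'$ as in Definition 3.3, and choose $\eta$ with $\overline{Q'}\eta=\overline Q$.

By Lemma 3.7(1), $Q\theta\leftarrow Q_1$ is an instance of $c$. The atom $Q'\eta\theta$ has the same projection as $Q\theta$, and it satisfies $\Delta$ because $Q'$ does. So Lemma 3.8 gives an instance $Q'\eta\theta\leftarrow R$ of $c$ with $\overline R=\overline{Q_1}$.

By Lemma 3.7(2), there is a step $Q'\underset{c}{\Longrightarrow}Q_1'$ with input clause $c'$ such that $Q_1'$ is more general than $R$. Hence $\overline{Q_1'}$ is more general than $\overline R=\overline{Q_1}$. Finally, $Q_1'$ is an instance of the body of $c$, so it satisfies $\Delta$ by (DN3). □

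The proof puts no restriction on the variables of $\eta$ or $\theta$, and $c'$ may share variables with $Q$ or with the first input clause. Conditions (DN1)–(DN4) are applied to $c$ only, never to a variant.

**Example 3.10** *(Example 3.6 continued) The atom $Q:=p(s(a),f(b))$ has a step to $Q_1:=p(a,f(g(a,b)))$. The atom $Q':=p(U,f(U))$ is $\Delta[\tau^+]$-more general than $Q$, with $\eta=\{U/s(a)\}$. The exchange replaces the first of the following instances of $c$ by the second:*
$$p(s(a),f(b))\leftarrow p(a,f(g(a,b))),$$
$$p(s(a),f(s(a)))\leftarrow p(a,f(g(a,s(a)))).$$
*Resolving $Q'$ with $c$ gives $p(X,f(g(X,s(X))))$. This atom is more general than the body of the second instance, and it is $\Delta[\tau^+]$-more general than $Q_1$.* □

The criterion of [7] for plain sets of positions is a special case.

**Corollary 3.11** *([7, Theorem 3.30]) Let $\Delta$ be a filter whose conditions hold of every term, and let $P$ be a binary program. Suppose that in each clause of $P$, every distinguished head argument is a variable which occurs once in the head, and occurs in the body only within distinguished arguments. Then $\Delta$ is DN for $P$.*

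*Proof.* Associate a variable with each distinguished position. The resulting $\tau^+$ meets (DN1)–(DN4), and $\Delta[\tau^+]=\Delta$. □

In particular, the *empty filter*, which distinguishes no position, is DN for every binary program. This is the usual one step lifting lemma for binary clauses and atomic queries.

## 4 An Application: Inferring Looping Queries

We now recover the looping criteria of [7]. The first lemma takes care of standardization apart.

**Lemma 4.1** *Suppose that $Q$ starts an infinite sequence of steps with clauses of a binary program $P$, not necessarily standardized apart.*

1. *If $\Delta$ is DN for $P$, every atom $\Delta$-more general than $Q$ loops w.r.t. $P$.*
2. *Every atom more general than $Q$, including $Q$, loops w.r.t. $P$.*

*Proof.* For 1, apply Definition 3.3 to the steps in turn. At each stage the new sequence involves finitely many variables, and we choose an input clause which avoids them all. For 2, take the empty filter. □

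**Proposition 4.2** *([7, Corollary 3.3 and Proposition 3.20]) Let $c=H\leftarrow B$ be a binary clause.*

1. *If $c$ belongs to a binary program $P$ and $B$ loops w.r.t. $P$, then so does $H$.*
2. *If a filter $\Delta$ is DN for $c$ and $B$ is $\Delta$-more general than $H$, then $H$ loops w.r.t. $\{c\}$.*

*Proof.* As $c$ is an instance of itself, Lemma 3.7(2) gives a step $H\underset{c}{\Longrightarrow}R$ with $R$ more general than $B$.

1. By Lemma 4.1(2), $R$ loops. So $H$ starts an infinite sequence of steps, and it loops by the same lemma.

2. Let $Q$ be $\Delta$-more general than $H$. Definition 3.3 gives a step $Q\underset{c}{\Longrightarrow}Q_1$ with $Q_1$ $\Delta$-more general than $R$. Each of $\overline{Q_1},\overline R,\overline B,\overline H$ is more general than the next, so $Q_1$ is again $\Delta$-more general than $H$. Starting from $Q=B$, we get an infinite sequence of steps. So $B$ loops by Lemma 4.1(2), and $H$ loops by item 1. □

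The analyzer of [7] records its proofs of non-termination in the following form.

**Definition 4.3** *(Looping Pair) Let $S$ be a finite list of binary clauses with first element $H\leftarrow B$, and let $\tau^+$ be DN for $S$. Then $(S,\tau^+)$ is a* looping pair *in each of two cases:*

- *$S$ has one element, and $B$ is $\Delta[\tau^+]$-more general than $H$;*
- *the tail $S_1$ of $S$ starts with a clause $H_1\leftarrow B_1$ and, for some $\tau_1^+$, the pair $(S_1,\tau_1^+)$ is a looping pair and $B$ is $\Delta[\tau_1^+]$-more general than $H_1$.*

**Theorem 4.4** *Let $(S,\tau^+)$ be a looping pair whose first clause is $H\leftarrow B$. Then $H$ and all atoms $\Delta[\tau^+]$-more general than $H$ loop w.r.t. $S$. If the clauses of $S$ belong to $bin\_unf(P)$ for a logic program $P$, these atoms left loop w.r.t. $P$.*

*Proof.* We prove the first assertion by induction on the length of $S$. By Theorem 3.9, $\Delta[\tau^+]$ is DN for $S$, so by Lemma 4.1(1) it suffices to show that $H$ loops. If $S$ has one element, this is Proposition 4.2(2). Otherwise $B$ loops w.r.t. $S_1$ by the induction hypothesis, hence w.r.t. $S$, and Proposition 4.2(1) applies. The second assertion follows by Theorem 2.2. □

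This is the result needed in [7, Proposition 4.3 and Theorem A.6]. We do not revisit the algorithms which compute looping pairs.

**Example 4.5** *(Example 3.6 continued) The body of $c$ is $\Delta[\tau^+]$-more general than its head, so $([c],\tau^+)$ is a looping pair. Hence $p(U,f(t))$ loops w.r.t. $\{c\}$ for every variable $U$ and every term $t$, even if $U$ occurs in $t$.* □

## 5 Related Works

The closest proof is that of [7, Appendix B.8]. Like ours, it exhibits a unifier and factors it through an mgu. Its unifier is a product $\sigma\eta\gamma\theta$, where $\gamma$ renames one input clause into the other and $\sigma$ is a union of matching substitutions for the distinguished arguments. The idea of gluing these matchers is therefore already in [7]. To evaluate the product, that proof:

- restricts the variables of $\eta$ (Proposition 3.17);
- transfers (DN1)–(DN4) to variants of the clause (Proposition 3.37);
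- computes the effect of the four factors on each kind of head and body argument, for an input clause disjoint from both queries (Lemmas B.6, B.7 and B.9);
- removes this restriction on the input clause, using the Propagation Lemma of [1] twice and a further claim on unifiability (Propositions B.10 and B.11, Claim B.12).

We instantiate the query first and match afterwards. The original step is then used only through the clause instance $Q\theta\leftarrow Q_1$, and no substitution has to pass unchanged through another. The restrictions and transfers in the list become unnecessary, and the computation reduces to Lemma 3.8. In the same way, Lemma 3.7(2) replaces the explicit construction of mgu's and renamings in [7, Appendix B.1].

An earlier report [6, Theorem 5] states the theorem for arbitrary definite clauses. It has the same two auxiliary propositions on $\eta$ and on variants. Appendix A below covers that version.

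Payet and Mesnard later moved to constraint logic programming. In [8, Propositions 2 and 3], a syntactic condition implies a logical one, called DNlog, which in turn implies derivation neutrality. DNlog and the second implication are revised in [9, Definition 4.24 and Theorem 4.27]. DNlog says that a solution of the constraint of a clause can be altered at the distinguished positions. It is the semantic precursor of Lemma 3.8, and our projections come from the same papers. That route handles constraint domains which we do not. To yield Theorem 3.9, however, it needs clauses in flat form, both implications, and a translation from constrained queries and their sets of values back to mgu's and subsumption. Allowing variables in clause instances lets us do without these stages. Our comparison with [6, 8, 9] concerns their definitions and intermediate results, not the details of their appended proofs.

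Lemma 3.7 is not new. It is the argument behind the lifting lemmas of resolution theory [10, 4, 1]. Working with clause instances and postponing unification is also the plan of Stärk's completeness proof for SLD-resolution [11]. The iteration in Section 4 is the usual simulation argument, of which [5] gives an abstract account.

## 6 Conclusion

The neutrality theorem of Payet and Mesnard follows from the unification theorem and two uses of one fact: variable disjoint expressions can be instantiated independently. Applied to the pieces of a clause, this fact exchanges neutral arguments. Applied to a query and an input clause, it produces the lifted step.

Conditions (DN1), (DN2) and (DN4) enter only through Lemma 3.8. One may therefore look for weaker, easily tested conditions under which its conclusion holds. Together with (DN3), any such condition would give DN filters by the same proof.

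## A Arbitrary Definite Clauses

Here bodies and queries are finite sequences of atoms. Projection and satisfaction are taken atom by atom, and Definition 3.2 is read for sequences, with one substitution for the whole sequence. In Definition 3.5, (DN3) and (DN4) are required of every body atom. Lemma 3.8 and its proof hold unchanged, since they never use the length of the body.

Let $H'\leftarrow\mathbf B'$ be an input clause variable disjoint with the query $\mathbf L,A,\mathbf M$. A step which selects $A$ leads to $(\mathbf L,\mathbf B',\mathbf M)\theta$, where $\theta$ is an mgu of $A$ and $H'$.

**Theorem A.1** *(cf. [6, Theorem 5]) Let $\tau^+$ be DN for a definite clause $c$, and put $\Delta=\Delta[\tau^+]$. Let $Q\underset{c}{\Longrightarrow}Q_1$ be a step, let $Q'$ be $\Delta$-more general than $Q$, and let $c'$ be a variant of $c$ variable disjoint with $Q'$. Then there is a step $Q'\underset{c}{\Longrightarrow}Q_1'$, with input clause $c'$ and the same selected position, such that $Q_1'$ is $\Delta$-more general than $Q_1$.*

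*Proof.* Write $Q=\mathbf L,A,\mathbf M$ with $A$ selected, and split $Q'=\mathbf L',A',\mathbf M'$ at the same position. If $\theta$ is the mgu of the given step, then $Q_1=\mathbf L\theta,\mathbf R,\mathbf M\theta$, where $A\theta\leftarrow\mathbf R$ is an instance of $c$. Choose $\eta$ with $\overline{Q'}\eta=\overline Q$ and put $\sigma=\eta\theta$. Lemma 3.8 gives an instance $A'\sigma\leftarrow\mathbf R'$ of $c$ with $\overline{\mathbf R'}=\overline{\mathbf R}$.

Write $c'=H'\leftarrow\mathbf B'$. Lemma 2.1, applied to $Q'$ and $c'$, gives $\mu$ with $Q'\mu=Q'\sigma$, $H'\mu=A'\sigma$ and $\mathbf B'\mu=\mathbf R'$. So $A'$ and $H'$ have an mgu $\theta'$, and $\mu=\theta'\delta$ for some $\delta$. Put $Q_1':=(\mathbf L',\mathbf B',\mathbf M')\theta'$. Then $Q_1'\delta=\mathbf L'\sigma,\mathbf R',\mathbf M'\sigma$, whose projection is $\overline{Q_1}$. Each atom of $Q_1'$ is an instance of an atom of $Q'$ or of the body of $c$, so it satisfies $\Delta$. □
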